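# Centralized Scheduling with Good-Bad Gaussian Capacities: A Short Proof of the Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a base station which serves, in each slot, the strongest of $K$ independent users. Each user's channel follows the same stationary Good-Bad Markov chain, and its capacity is Gaussian in each state. The parameters are fixed, and the Good state has positive probability and the heavier right tail. The scaling law of Shmuel, Cohen and Gurewitz for this system states that the scheduled capacity is asymptotically Gumbel, with explicit normalizing constants, and gives its expected value for large $K$.

We give a short, self-contained proof of both statements. It uses one exact formula for the distribution of the maximum, two elementary properties of the reversed hazard rate, and dominated convergence. It needs no estimate of the Gaussian error function, no domain of attraction criterion and no moment convergence theorem.

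**Index Terms:** multi-user diversity, scaling laws, Gilbert-Elliott channel, Gumbel distribution, reversed hazard rate.

## I. Introduction

When many wireless devices share one gateway, some of them are likely to see an unusually good channel in any given slot. Opportunistic scheduling turns this into a throughput gain, whose size is determined by the maximum of the users' capacities. Scaling laws for this gain were obtained for time independent channels in, e.g., [2] and [3].

In practice, channels have memory. Shmuel, Cohen and Gurewitz [1] modeled it by the Good-Bad chain of [4], and studied both the users' queues and the capacity. Their queueing results are formulas within approximate models. Their main limit theorem, [1, Theorem 2], gives the asymptotic distribution and the mean of the maximal capacity. That theorem is the subject of this work.

The capacity in this model is a mixture of two Gaussians. For a single Gaussian, the Gumbel limit is classical [5, Theorem 1.5.3]. Limit laws and normalizing constants for several mixtures, including normal ones, were found in [6]. The proof in [1, Appendix C] verifies two domain of attraction criteria using Gaussian tail estimates, and then solves asymptotically for the constants.

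The expected capacity requires a further argument, since *convergence in distribution does not imply convergence of the mean*. In [1], the mean is read off the limit law. One can justify this by Pickands' moment convergence theorem [7], whose standard proof [8, Proposition 2.1] relies on the representation theory of domains of attraction. For a single Gaussian, a direct calculation appears in [9, Lemma 2.4]. It splits the real line into ranges which depend on the sample size and uses Mills ratio expansions, obtaining finer error terms than those needed here.

### A. Main contributions

We derive the limit law and the mean from one formula, based on the *reversed hazard rate* $f/F$, where $f$ and $F$ are the density and distribution function of a user's capacity. The reversed hazard rate of the normalized maximum tends to $e^{-y}$, which gives the Gumbel law. For large $K$, it is also at most $2e^{-y}$ for $y\ge0$ and at least $1/2$ for $y\le0$. These two bounds give the mean.

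Two of the ingredients are known. Johnson [10, Eq. (2) and Lemma 1.3] represented the law of a maximum through $\log(f/F)$, which he calls the max-score, while taking moment convergence from [8]. The exact rescaling of the Gaussian density appears in [9, Eq. (2.6)]. It is combined with dominated convergence in, e.g., the proof of [11, Proposition 2.1], there with the implicit constants of [12]. Our proof of the limit law adapts that argument to the mixture. For a related use of the ordinary hazard rate in concentration inequalities, see [13].

The step we add is a lower bound on $f/F$ over the *entire* half-line below the centering point, Lemma 1(ii). Its proof takes a few lines, and it replaces both the moment convergence theorem and the range-by-range estimates.

Section II sets out the model. Section III states and proves the theorem, and Section IV concludes. The Appendix explains why the formula for the mean must be understood asymptotically.

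## II. System Model and Assumptions

There are $K$ independent, always backlogged users. Each user's channel moves from Good to Bad with probability $\alpha$, and from Bad to Good with probability $\beta>0$. The chains are stationary. Thus, in a given slot, a user is in the Good state with probability $p=\beta/(\alpha+\beta)\in(0,1]$, and in the Bad state with probability $q=1-p$.

The capacity is $N(\mu_g,\sigma_g^2)$ in the Good state and $N(\mu_b,\sigma_b^2)$ in the Bad state, where $\sigma_g,\sigma_b>0$. Denote the corresponding distribution functions by $F_g,F_b$ and the densities by $f_g,f_b$. The capacities $C_1,\dots,C_K$ in a given slot are then i.i.d., with

$$
F=pF_g+qF_b,\qquad f=pf_g+qf_b. \tag{1}
$$

As in [1], the Good state has the heavier right tail, that is,

$$
\sigma_g>\sigma_b,\qquad\text{or}\qquad \sigma_g=\sigma_b\ \text{ and }\ \mu_g>\mu_b. \tag{2}
$$

None of these parameters depends on $K$. Logarithms are natural, and $\phi(t)=e^{-t^2/2}/\sqrt{2\pi}$.

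## III. Scaling Law Under Centralized Scheduling

The scheduled user has capacity $\widetilde M_K=\max\{C_1,\dots,C_K\}$, with distribution function $F^K$. We prove the following.

**Theorem 1** ([1, Theorem 2]). *Let $C_1,\dots,C_K$ be i.i.d. with distribution (1), whose parameters are fixed and satisfy $0<p\le1$ and (2). For $K\ge2$, set*

$$
a_K=\frac{\sqrt{2\log K}}{\sigma_g},\qquad
b_K=\sigma_g\left(\sqrt{2\log K}-\frac{\log\log K+\log\frac{4\pi}{p^2}}{2\sqrt{2\log K}}\right)+\mu_g .
$$

*Then, as $K\to\infty$,*

$$
P\{a_K(\widetilde M_K-b_K)\le x\}\to e^{-e^{-x}}\qquad\text{for every real }x, \tag{3}
$$

*and*

$$
E[\widetilde M_K]=b_K+\frac{\gamma+o(1)}{a_K}, \tag{4}
$$

*where $\gamma$ is the Euler-Mascheroni constant.*

In [1], the mean is considered in the limit of large $K$ and is written without the $o(1)$. The Appendix shows that this term cannot be removed.

### A. The reversed hazard rate

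Replacing each $C_i$ by $(C_i-\mu_g)/\sigma_g$ preserves (2) and leaves $Y_K=a_K(\widetilde M_K-b_K)$ unchanged. Throughout the proof, we may therefore assume that $\mu_g=0$ and $\sigma_g=1$, so that $f_g=\phi$. Define

$$
\rho(t)=\frac{f(t)}{F(t)},\qquad r(t)=\frac{\rho(t)}{p\,\phi(t)} .
$$

**Lemma 1.** *Under these assumptions:*

*(i) $r(t)\to1$ as $t\to\infty$.*

*(ii) If $u\ge\max\{1,\sigma_b^2-\mu_b\}$, then $\rho(t)\ge p\,\phi(u)$ for all $t\le u$.*

*Proof.* (i) By (2), either $\sigma_b<1$, or $\sigma_b=1$ and $\mu_b<0$. In both cases,

$$
\frac{f_b(t)}{\phi(t)}=\frac1{\sigma_b}\exp\left(\frac{t^2}{2}-\frac{(t-\mu_b)^2}{2\sigma_b^2}\right)\to0 .
$$

Hence $f(t)/(p\phi(t))\to1$. Since $F(t)\to1$, the claim follows.

(ii) For $|t|\le u$, we have $\rho(t)\ge f(t)\ge p\phi(t)\ge p\phi(u)$. For $t\le-u$,

$$
f'(t)=-t\,p\,\phi(t)+\frac{\mu_b-t}{\sigma_b^2}\,q\,f_b(t)\ge f(t).
$$

Integrating from $-\infty$ gives $f(t)\ge F(t)$, so $\rho(t)\ge1\ge p\phi(u)$. ∎

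### B. Convergence to the Gumbel distribution

*Proof of (3).* Write $a=a_K=\sqrt{2\log K}$, $b=b_K$ and $d=\log(a\sqrt{2\pi}/p)$. The definition of $b_K$ then reads $b=a-d/a$. As $K\to\infty$, we have $d/a\to0$ and $b\to\infty$.

Since $\rho=(\log F)'$ and $F(\infty)=1$, the distribution function of $Y_K$ is

$$
G_K(x)=F\left(b+\frac xa\right)^K=\exp\left(-\int_x^\infty h_K(y)\,dy\right),
\qquad h_K(y)=\frac Ka\,\rho\left(b+\frac ya\right). \tag{5}
$$

Expand the square of $b+y/a=a+(y-d)/a$. Using $e^{-a^2/2}=1/K$ and $e^{d}=a\sqrt{2\pi}/p$, we obtain the exact identity

$$
\frac{Kp}{a}\,\phi\left(b+\frac ya\right)=e^{-y}\,e^{-(y-d)^2/(2a^2)} . \tag{6}
$$

Therefore,

$$
h_K(y)=e^{-y}\cdot e^{-(y-d)^2/(2a^2)}\cdot r\left(b+\frac ya\right).
$$

Fix $x$. The second factor is at most $1$, and tends to $1$ for each $y$. By Lemma 1(i), the third tends to $1$ uniformly in $y\ge x$. Thus $h_K(y)\to e^{-y}$ and, for all large $K$,

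$$
h_K(y)\le2e^{-y}\qquad\text{for all }y\ge x. \tag{7}
$$

Dominated convergence in (5) gives $G_K(x)\to e^{-e^{-x}}$. ∎

### C. Expected capacity

*Proof of (4).* Apply Lemma 1(ii) with $u=b$, and then (6) at $y=0$. For all large $K$,

$$
h_K(y)\ge\frac{Kp}{a}\,\phi(b)=e^{-d^2/(2a^2)}\ge\frac12\qquad\text{for all }y\le0. \tag{8}
$$

Insert into (5) the bound (7), taken on $y\ge0$, and the bound (8). Since $1-e^{-v}\le v$ and $h_K\ge0$, for all large $K$ we have

$$
1-G_K(x)\le2e^{-x},\qquad G_K(-x)\le e^{-x/2}\qquad\text{for all }x\ge0. \tag{9}
$$

By (3), (9) and dominated convergence,

$$
E[Y_K]=\int_0^\infty\big(1-G_K(x)-G_K(-x)\big)\,dx
$$

tends to the mean of the Gumbel distribution. The substitution $v=e^{-x}$ turns that mean into Euler's integral:

$$
\int_{-\infty}^{\infty}x\,e^{-x}e^{-e^{-x}}\,dx=-\int_0^\infty e^{-v}\log v\,dv=\gamma .
$$

Since $\widetilde M_K=b_K+Y_K/a_K$, this proves (4) and completes the proof of Theorem 1. ∎

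Note that the bounds (9) remain integrable after multiplication by any positive power of $x$. Hence the same argument shows that every moment of $Y_K$ converges to the corresponding Gumbel moment. Note also that $p=1$ is allowed, so the single Gaussian case is proved here as well and is not used as an input.

## IV. Conclusion

We proved the scaling law of [1] for independent users with stationary Good-Bad Gaussian capacities, where the parameters are fixed, $p>0$ and (2) holds. The normalizing constants enter through the single identity (6). The Bad state enters only through Lemma 1, whose first part yields the Gumbel limit and whose second part controls the lower tail. The expected capacity then follows from the same formula as the limit law, with no appeal to general extreme value theory.

## Appendix: The Remainder in the Expected Capacity

The relation $E[\widetilde M_K]=b_K+\gamma/a_K$ cannot be an exact identity. To see this, let $q>0$, and fix $K$ and all parameters except $\mu_b$. Increasing $\mu_b$ by $\delta>0$ amounts to adding $\delta$ to the capacity of each user in the Bad state. This never lowers the maximum, and raises it by $\delta$ when all users are in the Bad state. Thus $E[\widetilde M_K]$ grows by at least $\delta q^K>0$.

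On the other hand, $b_K+\gamma/a_K$ does not depend on $\mu_b$. Exact equality therefore holds for at most one value of $\mu_b$, and the formula in [1] must be read asymptotically, as in (4).
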